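# Rank-Based Procedures in Heteroscedastic Designs: A Sharp Hodges–Lehmann Bound for Symmetric Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical guarantee for rank tests, a Pitman efficiency of at least 0.864 relative to the analysis of variance, requires identically distributed errors. We prove a counterpart for heteroscedastic designs. Let the errors be symmetric and log-concave, with arbitrary shapes and variances. Then the rank-based Wald-type test of equal locations has efficiency at least 1/3 relative to the Welch–James test, for any number of groups and any positive sample fractions. After alignment, the same holds for every factorial hypothesis. No test based only on the ranks of the observations can guarantee more than 1/3. The bound improves to 1/2 for normal errors and to 1 for double exponential errors. If log-concavity is weakened to unimodality, the worst efficiency in balanced designs with $d$ groups has exact order $d^{-3}$. For pseudo-ranks, the log-concave bound is multiplied by the ratio of the smallest to the largest sample size, and a loss of this order occurs already for three normal samples.

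## 1 Introduction

An experimenter who replaces the observations of a factorial design by their ranks wants to know how much power this can cost. For identically distributed errors with density $f$ and variance $\sigma^2$, the answer is classical. The Wilcoxon and Kruskal–Wallis tests have Pitman efficiency $12\sigma^2(\int f^2)^2$ relative to the $t$- and $F$-tests (see Andrews, 1954). Hodges and Lehmann (1956) showed that this is never below 0.864. They also showed that the sign test has efficiency at least 1/3 for symmetric unimodal errors. Chernoff and Savage (1958) and Puri (1964) treated general scores.

In applications, variances and shapes usually differ between groups. Fligner and Policello (1981) and Brunner and Munzel (2000) therefore studentized the Mann–Whitney statistic, and Rust and Fligner (1984) gave a version for several samples. Ordinary rank means estimate the weighted effects $r_i=\sum_j (n_j/N)\,w_{ji}$, where $w_{ji}=P(X_{j1}<X_{i1})$. Brunner, Konietschke, Pauly and Puri (2017) developed factorial procedures for the unweighted effects $p_i=d^{-1}\sum_j w_{ji}$. These are free of the sample sizes and are estimated by pseudo-rank means; see also Brunner et al. (2018).

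This literature, including recent work such as Dobler et al. (2026) and Oku (2026), is mainly concerned with the level of the tests. Efficiency under unequal distributions was studied for two samples by Høyland (1965) and Ramachandramurty (1966). We know of no Hodges–Lehmann bound for joint ranking of three or more such groups.

With three or more groups a new difficulty appears. Every group forms part of the scale on which the others are ranked, so it can add noise to a comparison in which it takes no part. It is not evident that this noise stays bounded as groups are added. We shall see that for unimodal errors it does not.

Our main result is that for symmetric log-concave errors the efficiency of ranks is at least

$$\min_{1\le i\le d}\ \frac{\sigma_i^2 f_i(0)}{E|\epsilon_{i1}|}\ \ge\ \frac13 ,$$

where $f_i$ and $\sigma_i^2$ are the density and variance of the errors $\epsilon_{ik}$ in group $i$. The bound does not involve the number of groups, the sample sizes, the variance ratios or the direction of the alternative. Table 1 lists some values.

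**Table 1.** Efficiency of ranks relative to means. If shapes are mixed, the smallest relevant entry of the last row applies.

| | Uniform | Normal | Logistic | Double exponential |
|---|---|---|---|---|
| Equal variances (classical value) | 1 | 0.955 | 1.097 | 1.5 |
| Arbitrary variances (lower bound) | 1/3 | 1/2 | 0.593 | 1 |

Section 2 fixes the model, and Section 3 gives the underlying covariance inequality. Section 4 derives the efficiency bound and its optimality. Section 5 treats unimodal errors and pseudo-ranks in unbalanced designs. Particular layouts follow in Section 6 and a discussion in Section 7. The proofs are collected in the Appendix.

## 2 Notations and Statistical Model

For fixed $d\ge2$ consider

$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,d;\quad k=1,\dots,n_i, \tag{2.1}$$

with independent errors $\epsilon_{ik}$ having densities $f_i$. In a factorial design, $i$ runs through the cells. Let $N=\sum_i n_i\to\infty$ with $n_i/N\to\lambda_i>0$. We use two conditions.

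**(U)** Each $f_i$ is bounded, symmetric about 0 and nonincreasing on $[0,\infty)$, with finite variance $\sigma_i^2$.

**(LC)** Each $f_i$ is symmetric about 0 and log-concave.

Condition (LC) implies (U). Symmetry ensures that the procedures based on ranks and on means refer to the same centres $\mu_i$.

Let $\hat w_{ji}$ be the proportion of pairs with $X_{j\ell}<X_{ik}$, and set $\hat w_{ii}=1/2$. Choose weights $\gamma_{i,N}=n_i/N$ for *ranks* or $\gamma_{i,N}=1/d$ for *pseudo-ranks*, with limits $\gamma_i$. Then $\hat q_i=\sum_j\gamma_{j,N}\hat w_{ji}$ is the usual estimator of $r_i$ or $p_i$, respectively. The two choices agree in balanced designs. Let $T$ be the vector with components $T_i=\gamma_{i,N}(2\hat q_i-1)$.

Put $S_i(x)=2P(\epsilon_{i1}\le x)-1$ and $a_{ij}=2\int f_if_j$. Under (U), all $a_{ij}$ are positive. For $c\in\mathbb R^d$ define

$$\psi_i=\sum_{j}\gamma_j(c_i-c_j)S_j,\qquad \beta_i=E\psi_i'(\epsilon_{i1})=\sum_j\gamma_j(c_i-c_j)a_{ij}. \tag{2.2}$$

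Two symmetric matrices $L$ and $V$ are given by

$$(Lc)_i=\gamma_i\beta_i,\qquad c'Vc=\sum_i\frac{\gamma_i^2}{\lambda_i}\,E\psi_i(\epsilon_{i1})^2 . \tag{2.3}$$

Since $c'Lc=\sum_{i<j}\gamma_i\gamma_ja_{ij}(c_i-c_j)^2$, the kernel of $L$ consists of the constant vectors. Writing $L^+$ for the Moore–Penrose inverse, we set

$$\Sigma=L^+VL^+,\qquad D=\operatorname{diag}(\sigma_1^2/\lambda_1,\dots,\sigma_d^2/\lambda_d).$$

Here $D$ is the asymptotic covariance matrix of the vector $\bar X$ of cell means. A *contrast* is a nonzero vector $b$ with $\sum_i b_i=0$.

For hypotheses that leave other effects unrestricted, the samples are aligned. Let $\hat\mu$ minimize

$$Q(\theta)=\sum_{i<j}\frac{\gamma_{i,N}\gamma_{j,N}}{n_in_j}\sum_{k,\ell}|X_{ik}-X_{j\ell}-\theta_i+\theta_j|\qquad\text{subject to }\sum_i\theta_i=0 .$$

For ranks this is the Wilcoxon estimator of Jaeckel (1972) in the cell means model.

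## 3 Asymptotic Results

The first statement is obtained by standard methods.

**Proposition 3.1 (Asymptotic Normality).** *Assume (U).*

*(a) The kernel of $V$ consists of the constant vectors.*

*(b) If $\mu=\mu_0\mathbf 1+\delta/\sqrt N$, then $\sqrt N\,T\to N(L\delta,V)$ in distribution.*

*(c) For arbitrary $\mu$, possibly depending on $N$, $\sqrt N(\hat\mu-\mu+\bar\mu\mathbf 1)\to N(0,\Sigma)$ in distribution, where $\bar\mu=d^{-1}\sum_i\mu_i$.*

Comparing ranks with means thus amounts to comparing $\Sigma$ with $D$. Define

$$\kappa_i=\frac{E|\epsilon_{i1}|}{f_i(0)},\qquad 
\omega=\begin{cases}1&\text{for ranks},\\ \lambda_{\max}/\lambda_{\min}&\text{for pseudo-ranks}.\end{cases}$$

**Theorem 3.2 (Covariance Bound).** *Under (LC), every contrast $b$ satisfies*

$$b'\Sigma b\ \le\ \omega\sum_{i=1}^d\frac{\kappa_ib_i^2}{\lambda_i}\ \le\ 3\omega\, b'Db .$$

The theorem cannot be proved by bounding $E\psi_i^2$ in terms of $\beta_i^2$ for each group. For $d\ge3$ the functions $\psi_i$ need not be monotone, and $\beta_i$ can vanish while $E\psi_i^2>0$. We therefore add a correction to each variance. The corrections have a nonnegative weighted sum, and the corrected variances can be bounded separately.

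For a Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, let

$$(A\psi)(x)=4\int_0^x\psi(y)\,dy-2x\psi(x).$$

This is four times the signed area between the graph of $\psi$ and its chord over $[0,x]$. In particular, $A\psi\ge0$ if $\psi$ is concave. Let $g_i=2f_i$ on $[0,\infty)$ denote the density of $|\epsilon_{i1}|$.

**Lemma 3.3 (Joint Ranking Identity).** *Assume (U) and put $H=\sum_j\gamma_jS_j$. For almost every $x>0$,*

$$\sum_i\gamma_i\,g_i\,\psi_i'\,A\psi_i\ =\ (AH)\sum_{i<j}\gamma_i\gamma_j\,g_ig_j\,(c_i-c_j)^2\ \ge\ 0 .$$

**Lemma 3.4 (One-Sample Inequality).** *Let $g$ be a nonincreasing log-concave probability density on $[0,\infty)$, and let $\psi$ be Lipschitz with $\psi(0)=0$. Then*

$$\int_0^\infty g\,\big(\psi^2+\psi'A\psi\big)\ \le\ \frac{2\int_0^\infty xg(x)\,dx}{g(0)}\Big(\int_0^\infty g\,\psi'\Big)^2 .$$

## 4 Test Statistics

Let $\hat V$ be the rank estimator of $V$. It results from (2.2) and (2.3) on using empirical distribution functions and the empirical variance within each group. For the hypothesis of equal locations, the Wald-type statistic is

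$$W_N=N\,T'\hat V^+T .$$

With pseudo-ranks this is the Wald-type statistic of Brunner et al. (2017) for $H_0^p:p_1=\dots=p_d$. Those authors point out that its chi-square calibration needs the rank of the estimated covariance matrix to converge. Under (U) this is automatic, because $\hat V\mathbf 1=0$ and $V$ has rank $d-1$.

Now let $C$ be a matrix whose $\nu$ rows are linearly independent contrasts. For the hypothesis $C\mu=0$ consider

$$W_N^{a}(C)=N(C\hat\mu)'(C\hat\Sigma C')^{-1}C\hat\mu,\qquad W_N^{m}(C)=N(C\bar X)'(C\hat DC')^{-1}C\bar X .$$

The matrix $\hat D$ uses the sample variances. In $\hat\Sigma$, the matrix $\hat V$ is computed from the aligned observations $X_{ik}-\hat\mu_i$. The quantity $a_{ij}$ is estimated by $N^{1/4}$ times the proportion of aligned pairs from groups $i$ and $j$ that differ by at most $N^{-1/4}$. Consistency is verified in the Appendix. The statistic $W_N^m(C)$ is that of the Welch–James test (Welch, 1951; James, 1951), whose small-sample corrections do not affect Pitman efficiency.

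Take $\mu=\mu^0+\delta/\sqrt N$ with $C\mu^0=0$ and $C\delta\ne0$. Then $W_N^a(C)$ and $W_N^m(C)$ have noncentral $\chi^2_\nu$ limits with noncentralities $\Delta(\Sigma)$ and $\Delta(D)$, where

$$\Delta(B)=\max\Big\{\frac{(b'\delta)^2}{b'Bb}:\ b\ne0\text{ in the row space of }C\Big\}.$$

Their Pitman efficiency is therefore

$$e=\Delta(\Sigma)/\Delta(D).$$

For equal locations, that is $\nu=d-1$, the substitution $b=Lc$ shows that $W_N$ also has noncentrality $\Delta(\Sigma)$. In this case

$$\min_\delta e=\min_{b\text{ contrast}}\frac{b'Db}{b'\Sigma b}. \tag{4.1}$$

The inequality "$\ge$" is immediate. For the converse take $\delta=\Sigma b$, so that $\Delta(\Sigma)=b'\Sigma b$ and $\Delta(D)\ge(b'\Sigma b)^2/b'Db$.

**Theorem 4.1 (Efficiency Bound).** *Assume (LC). For every $d$, all positive $\lambda_i$ and every local alternative as above, the tests based on $W_N$ and $W_N^a(C)$ satisfy*

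$$e\ \ge\ \frac1\omega\,\min_i\frac{\sigma_i^2f_i(0)}{E|\epsilon_{i1}|}\ \ge\ \frac1{3\omega}.$$

*In particular, $e\ge1/3$ for ranks in all designs and for pseudo-ranks in balanced designs.*

The next result shows that neither other scores nor adaptive rank tests can raise this constant. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Theorem 4.2 (Optimality).** *Let $0<\eta<1$. Let $f_1$ be uniform on $[-1,1]$ and $f_2,\dots,f_d$ uniform on $[-\eta,\eta]$. Consider any tests that depend only on the ranks of the $X_{ik}$ and have asymptotic level at most $\alpha$ at $\mu=0$. Their asymptotic power at $\mu=(t/\sqrt N,0,\dots,0)'$, $t>0$, is at most*

$$1-\Phi\Big(z-t\sqrt{\lambda_1/(1-\eta)}\Big).$$

*The one-sided Welch test for groups 1 and 2 has asymptotic power*

$$1-\Phi\Big(z-t\sqrt{3\lambda_1/(1+\eta^2\lambda_1/\lambda_2)}\Big).$$

*Consequently, for $W_N$ with ranks, the infimum of $e$ under (LC) equals $1/3$ for every $d$ and all positive $\lambda_i$.*

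## 5 Unimodal Errors and Unbalanced Designs

The classical bound for the sign test needs only unimodality. For joint ranking, this condition gives the bound 1/3 only when $d=2$.

**Theorem 5.1 (Unimodal Errors).**

*(a) If $d=2$ and (U) holds, then $e\ge1/3$ for all positive $\lambda_1,\lambda_2$.*

*(b) Let $e_d$ be the infimum under (U) of the efficiency of $W_N$ in the balanced design with $d\ge3$ groups. Then*

$$\frac1{6d^3}\ \le\ e_d\ \le\ \min_{s\in\{1,\dots,d-2\}}\frac{4}{12+3s(d-s)^2}.$$

*The upper bound is $1/6$ for $d=3$ and is $(9+o(1))/d^3$ as $d\to\infty$.*

Part (a) is elementary and close to the one-sample bounds of Hodges and Lehmann (1956) and Bickel and Lehmann (1975). We include it for comparison and claim no priority for it.

The factor $\omega$ for pseudo-ranks also reflects a real loss.

**Theorem 5.2 (Pseudo-Ranks).**

*(a) Let $d\ge3$, and let the errors be normal with pairwise different variances. There is a constant $K$, depending only on these variances, such that $W_N$ with pseudo-ranks satisfies*

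$$\min_\delta e\le K\lambda_{\min}/\lambda_{\max}\qquad\text{whenever }\lambda_1=\lambda_2=\lambda_{\max}.$$

*(b) Let three groups have distributions $N(t_N,\sigma_1^2)$, $N(0,\sigma_2^2)$ and $N(0,\sigma_3^2)$ with $\sigma_1\neq\sigma_2$. Allow any sample sizes with $n_3t_N^2\to0$. Every sequence of tests whose size over the entire nonparametric hypothesis $p_1=p_2=p_3$ is at most $\alpha+o(1)$ has power at most $\alpha+o(1)$.*

In (b), Welch's test for the first two groups has power tending to one as soon as $\min(n_1,n_2)t_N^2\to\infty$. The loss therefore comes from the hypothesis $H_0^p$ itself, and no choice of test statistic removes it.

## 6 Specific Designs

**Two samples.** Both weightings give the squared Brunner–Munzel statistic, and (2.3) yields

$$e=\frac{a_{12}^2\,(\sigma_1^2/\lambda_1+\sigma_2^2/\lambda_2)}{ES_2(\epsilon_{11})^2/\lambda_1+ES_1(\epsilon_{21})^2/\lambda_2}. \tag{6.1}$$

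For normal errors, $e\to2/\pi$ as $\sigma_2\to0$. Hence the infimum for ranks over all normal designs lies between $1/2$ and $2/\pi$. For double exponential errors, $e\to1$ if first $\lambda_1\to0$ and then $\sigma_2\to\infty$. The bound 1 in Table 1 is thus sharp.

**One-way layout.** The statistic $W_N$ is invariant under strictly increasing transformations. Theorem 4.1 therefore also applies when (2.1) holds only on an unknown scale, and the competitor is then allowed to know that scale. For heteroscedastic log-normal data, for instance, ranks retain at least half the efficiency of the Welch–James test on the logarithms.

**Higher-way layouts.** Main effects, interactions and nested effects correspond to particular matrices $C$. Theorem 4.1 covers $W_N^a(C)$ whatever the size of the effects not being tested.

Theorem 3.2 also bears on confidence regions. By Anderson (1955), enlarging a centred normal covariance matrix cannot increase the probability of a symmetric convex set. Under (LC), a confidence ball for $C\mu$ based on the rank estimator $C\hat\mu$ therefore has asymptotic radius at most $\sqrt3$ times that based on $C\bar X$, in any fixed norm. This includes ANOVA-type regions and equal-width simultaneous intervals.

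## 7 Discussion

For symmetric log-concave errors, ranking costs at most a factor of three in sample size, however heterogeneous the design. No procedure that uses only the ranks of the observations has a better guarantee. The results also quantify one side of the choice between ranks and pseudo-ranks. Unweighted effects keep their meaning when the allocation changes, but a small group can then limit the power to detect a difference between two large ones.

Our results are asymptotic with $d$ fixed. The lower bound does not cover the unaligned ANOVA-type test with more than one degree of freedom, whose limit is in general not a chi-square distribution. The aligned procedures require a metric scale. On such a scale one could also estimate each centre from signed ranks and keep the bound 0.864, but this gives up the invariance that $W_N$ has.

We have not determined the exact infimum for normal errors. We also do not know whether a bound like Theorem 3.2 holds for skewed log-concave errors.

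## 8 Appendix

We repeatedly use Khintchine's representation. Under (U), $\epsilon_{i1}$ is distributed as $\xi_iZ_i$, where $\xi_i$ is uniform on $[-1,1]$, $Z_i>0$, and all these variables are independent. Thus

$$3\sigma_i^2=EZ_i^2,\quad 2E|\epsilon_{i1}|=EZ_i,\quad 2f_i(0+)=E\frac1{Z_i},\quad a_{ij}=E\frac1{\max(Z_i,Z_j)}\ \ (i\ne j). \tag{8.1}$$

**Proof of Proposition 3.1.**

(a) If $c$ is constant, all $\psi_i$ vanish. Otherwise choose $i$ with $c_i$ maximal. Then $\psi_i$ is a nonzero combination of the $S_j$ with nonnegative coefficients. It is positive on $(0,\infty)$, so $c'Vc>0$.

(b) For $i\ne j$ let

$$U_{ij}(t)=\frac1{n_in_j}\sum_{k,\ell}\operatorname{sign}(\epsilon_{ik}-\epsilon_{j\ell}+t).$$

Then $T_i=\sum_{j\ne i}\gamma_{i,N}\gamma_{j,N}U_{ij}(\mu_i-\mu_j)$ almost surely. The density of $\epsilon_{i1}-\epsilon_{j1}$ is bounded, continuous and symmetric, with value $a_{ij}/2$ at 0. Hence $U_{ij}(t)-U_{ij}(0)$ has mean $a_{ij}t+o(t)$ and variance $O(|t|/N)$. It follows that

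$$\sqrt N\,U_{ij}(t/\sqrt N)=\sqrt N\,U_{ij}(0)+a_{ij}t+o_P(1). \tag{8.2}$$

By monotonicity in $t$, this holds uniformly on bounded sets. The projection theorem for the Mann–Whitney statistic (see Brunner and Munzel, 2000) gives

$$U_{ij}(0)=\frac1{n_i}\sum_kS_j(\epsilon_{ik})-\frac1{n_j}\sum_\ell S_i(\epsilon_{j\ell})+o_P(N^{-1/2}).$$

Consequently

$$\sqrt N\,c'T=\sum_i\frac{\sqrt N\gamma_i}{n_i}\sum_k\psi_i(\epsilon_{ik})+c'L\delta+o_P(1).$$

The $\psi_i$ are bounded and odd, so the central limit theorem applies.

(c) By equivariance we may take $\mu=0$. From $|x-t|-|x|=-\int_0^t\operatorname{sign}(x-s)\,ds$ and (8.2),

$$N\big[Q(\theta/\sqrt N)-Q(0)\big]=-\sqrt N\,\theta'T+\tfrac12\theta'L\theta+o_P(1).$$

For convex random functions with such an expansion, a tight linear term and a positive definite quadratic term, the minimizer differs from that of the quadratic by $o_P(1)$ (Hjort and Pollard, 1993). On the subspace $\sum_i\theta_i=0$ this yields $\sqrt N\hat\mu=L^+\sqrt N\,T+o_P(1)$. ∎

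**Consistency of the covariance estimators.** Up to a common shift, the empirical distribution functions of the aligned observations converge uniformly to those of the errors. The same holds without alignment under the alternatives in Proposition 3.1(b). The entries of $V$ are polynomials in integrals $\int S_j\,dS_i$ and $\int S_jS_k\,dS_i$, which are continuous under uniform convergence. Thus $\hat V\to V$ in probability.

The empirical distribution function of the differences $\epsilon_{ik}-\epsilon_{j\ell}$ has uniform error $O_P(N^{-1/2})$, and alignment shifts it by $O_P(N^{-1/2})$. Both errors are negligible against the window $N^{-1/4}$, so the estimator of $a_{ij}$ is consistent. The estimators of $L$ and $V$ annihilate $\mathbf 1$, and their limits have rank $d-1$. Their Moore–Penrose inverses therefore converge as well. ∎

**Proof of Lemma 3.3.** Put $H_c=\sum_j\gamma_jc_jS_j$. Then $A\psi_i=c_iAH-AH_c$ and $\psi_i'=\sum_j\gamma_j(c_i-c_j)g_j$ almost everywhere. Hence

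$$\sum_i\gamma_ig_i\psi_i'A\psi_i=\sum_{i,j}\gamma_i\gamma_jg_ig_j(c_i-c_j)\,(c_iAH-AH_c).$$

Adding the terms $(i,j)$ and $(j,i)$ cancels $AH_c$ and gives the stated identity. Under (U), $H$ is concave on $[0,\infty)$ with $H(0)=0$, so $AH\ge0$. ∎

**Proof of Lemma 3.4.** Write $g(x)=g(0)\exp(-\int_0^x\rho)$, where $\rho\ge0$ is nondecreasing and equals $\infty$ beyond the support of $g$.

*Step 1: Reduction.* Replace $\rho$ by $\min(\rho,k)+1/k$ and renormalize. As $k\to\infty$, the resulting densities converge to $g$ almost everywhere and at 0. They are dominated by a multiple of $\exp(-\int_0^x\min(\rho,1))$, which decays exponentially. Since $\psi$ is Lipschitz, both sides of the inequality converge. We may thus assume that $\rho$ is bounded and bounded away from 0.

*Step 2: An identity.* Define

$$u(x)=\frac1{g(x)}\int_x^\infty g\psi',\qquad M=\psi+u,\qquad \Psi(x)=\int_0^x\psi .$$

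The function $M$ is a conditional tail mean of the kind used by Efron and Johnstone (1990). The function $u$ is bounded, and almost everywhere

$$u'=\rho u-\psi',\qquad M'=\rho u .$$

Let $B=-4\Psi u+x(M^2-\psi^2)$. Using $M^2-\psi^2=2Mu-u^2$, we obtain

$$\frac{(gB)'}{g}=B'-\rho B=\psi'A\psi+M^2-\psi^2-4\psi u+x\rho u^2 .$$

Since $4\psi u=2M^2-2\psi^2-2u^2$, the right-hand side equals

$$\psi^2+\psi'A\psi-M^2+(2+x\rho)u^2 .$$

The function $gB$ vanishes at 0 and at infinity. Therefore

$$\int_0^\infty g\,(\psi^2+\psi'A\psi)=\int_0^\infty gM^2-\int_0^\infty g\,(2+x\rho)\,u^2 . \tag{8.3}$$

*Step 3: A Hardy inequality.* We use the weighted Cauchy–Schwarz argument familiar from Hardy's inequality (see Muckenhoupt, 1972). Let $\bar G(x)=\int_x^\infty g$ and $m=\bar G/g$. Then $m'=\rho m-1$, so

$$x+m(x)=m(0)+\int_0^x\rho m .$$

As $M(x)=M(0)+\int_0^x\rho u$, the Cauchy–Schwarz inequality gives

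$$M(x)^2\le\big(x+m(x)\big)\Big(\frac{M(0)^2}{m(0)}+\int_0^x\frac{\rho u^2}{m}\Big).$$

Multiplying by $g$ and integrating, we get

$$\int_0^\infty gM^2\le J(0)\frac{M(0)^2}{m(0)}+\int_0^\infty\frac{J\rho\,u^2}{m}, \tag{8.4}$$

where

$$J(y)=\int_y^\infty g(x)\big(x+m(x)\big)dx=y\bar G(y)+2\int_y^\infty\bar G .$$

Because $\rho$ is nondecreasing, $\rho(y)\bar G(x)\le\int_x^\infty\rho g=g(x)$ for $x\ge y$. Integration over $x\ge y$ gives $\rho(y)\int_y^\infty\bar G\le\bar G(y)$. Hence

$$\frac{J(y)\rho(y)}{m(y)}\le g(y)\big(2+y\rho(y)\big).$$

By (8.3) and (8.4), the left-hand side of the lemma is at most $J(0)M(0)^2/m(0)$. It remains to insert $J(0)=2\int xg$, $m(0)=1/g(0)$ and $M(0)=\int g\psi'/g(0)$. ∎

**Proof of Theorem 3.2.** Each $\psi_i$ is odd and Lipschitz. Thus $E\psi_i(\epsilon_{i1})^2=\int_0^\infty g_i\psi_i^2$ and $\beta_i=\int_0^\infty g_i\psi_i'$. The constant in Lemma 3.4 for $g=g_i$ is $\kappa_i$. Lemmas 3.3 and 3.4 give, for every $c$,

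$$\sum_i\gamma_iE\psi_i(\epsilon_{i1})^2\le\sum_i\gamma_i\int_0^\infty g_i\,(\psi_i^2+\psi_i'A\psi_i)\le\sum_i\gamma_i\kappa_i\beta_i^2 .$$

Take $c=L^+b$. Then $b_i=\gamma_i\beta_i$ and $b'\Sigma b=c'Vc$. Since $\omega=\max_j(\gamma_j/\lambda_j)\cdot\max_j(\lambda_j/\gamma_j)$,

$$b'\Sigma b\le\max_j\frac{\gamma_j}{\lambda_j}\sum_i\frac{\kappa_ib_i^2}{\gamma_i}\le\omega\sum_i\frac{\kappa_ib_i^2}{\lambda_i}.$$

Finally, (8.1) and Jensen's inequality give

$$\kappa_i=\frac{EZ_i}{E(1/Z_i)}\le(EZ_i)^2\le EZ_i^2=3\sigma_i^2 .\qquad ∎$$

**Proof of Theorem 4.1.** By Theorem 3.2, $b'\Sigma b\le\omega\max_i(\kappa_i/\sigma_i^2)\,b'Db$ for all contrasts, and $\kappa_i\le3\sigma_i^2$. Insert this in the definition of $\Delta$. ∎

**Proof of Theorem 4.2.** Let $\mu=(\tau,0,\dots,0)'$ with $|\tau|<1-\eta$. Label each observation of group 1 according to whether it lies to the left of, inside, or to the right of $[-\eta,\eta]$. The labels have probabilities $(1-\eta-\tau)/2$, $\eta$ and $(1-\eta+\tau)/2$.

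Given the labels, all observations inside the interval are independent and uniform on it. Those on either side are in uniformly random order. The conditional distribution of the ranks therefore does not depend on $\tau$, and every rank test has the power function of a randomized test based on the labels.

One label has Fisher information $1/(1-\eta)$ at $\tau=0$. For $\tau=t/\sqrt N$, the log-likelihood ratio of the labels is asymptotically $N(-\zeta^2/2,\zeta^2)$ under the hypothesis, with $\zeta^2=t^2\lambda_1/(1-\eta)$. The Neyman–Pearson lemma gives the power bound. The power of Welch's test follows from $\sigma_1^2=1/3$ and $\sigma_2^2=\eta^2/3$.

Now take $\delta=(1,0,\dots,0)'$. Applying the bound to the one-sided tests based on $c'T$ shows that $\Delta(\Sigma)\le\lambda_1/(1-\eta)$. The contrast $(1,-1,0,\dots,0)'$ shows that $\Delta(D)\ge3\lambda_1/(1+\eta^2\lambda_1/\lambda_2)$. Letting $\eta\to0$ and using Theorem 4.1 completes the proof. ∎

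**Proof of Theorem 5.1.**

(a) The function $v(z)=S_2(z)/z$ is bounded and nonincreasing, and $z^2v(z)$ is nondecreasing. Moreover $a_{12}=ES_2'(\epsilon_{11})=Ev(Z_1)$. Two applications of Chebyshev's inequality for oppositely ordered functions give

$$ES_2(\epsilon_{11})^2\le E[Z_1^2v(Z_1)^2]\le E[Z_1^2v(Z_1)]\,Ev(Z_1)\le EZ_1^2\,\big(Ev(Z_1)\big)^2=3\sigma_1^2a_{12}^2 .$$

Interchange the groups and use (6.1).

(b) *Lower bound.* Let $\ell$ be a group with the smallest variance. Given a contrast $b$, choose $c$ with $Lc=b$ and $c_\ell=0$. Since $|S_j|\le1$,

$$c'Vc\le\frac1{d^2}\sum_{i,j}(c_i-c_j)^2\le\tfrac12(c_{\max}-c_{\min})^2\le c_{\max}^2+c_{\min}^2 .$$

Let $k\ne\ell$ be an index at which $c$ is maximal or minimal. All terms of $b_k=d^{-2}\sum_ja_{kj}(c_k-c_j)$ have the same sign, so $|b_k|\ge d^{-2}a_{k\ell}|c_k|$. By (8.1) and Jensen's inequality,

$$a_{k\ell}\ge(EZ_k^2+EZ_\ell^2)^{-1/2}\ge(6\sigma_k^2)^{-1/2}.$$

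Thus $c_k^2\le6d^4\sigma_k^2b_k^2$, which also holds trivially for $k=\ell$. Adding the two extremes gives $b'\Sigma b\le6d^3\,b'Db$.

*Upper bound.* Let $\mathcal U(z)$ denote the uniform distribution on $[-z,z]$, and let $\eta\to0$. Choose the error distributions as follows:

- group 1 has $\mathcal U(1)$ and group 2 has $\mathcal U(\eta^4)$;
- $d-2-s$ groups of type I have $\mathcal U(1/\eta)$;
- $s$ groups of type II have the mixture $\eta^2\,\mathcal U(\eta^4)+(1-\eta^2)\,\mathcal U(\eta^{-2})$.

All satisfy (U). By (8.1),

$$a_{12}=1,\qquad a_{1,\mathrm I}=a_{2,\mathrm I}=\eta,\qquad a_{1,\mathrm{II}}\le2\eta^2,\qquad a_{\mathrm I,\mathrm{II}}\le2\eta^2,\qquad a_{2,\mathrm{II}}\ge\eta^{-2}.$$

Let $c$ be the unique vector with $c_1=1$, $c_2=0$ and $(Lc)_i=0$ for $i\ge3$. Each $c_i$ with $i\ge3$ is the average of the other coordinates with weights proportional to $a_{ij}$. Hence $c\in[0,1]^d$, and by symmetry $c$ is constant within each type. The displayed bounds imply $c_{\mathrm{II}}\to0$ and, if type I is present, $c_{\mathrm I}\to1/2$.

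The contrast $b=Lc$ has the form $(b_1,-b_1,0,\dots,0)'$ with $d^2b_1\to1$. Thus $d^3\,b'Db\to1/3$.

Next, $d\,|\psi_1(\epsilon_{11})|\to1$ in probability. An error of type II exceeds $1/\eta$ in absolute value with probability tending to one. For each such group, therefore,

$$d\,|\psi_i(\epsilon_{i1})|\to1+\frac{d-2-s}{2}=\frac{d-s}{2}\qquad\text{in probability}.$$

By (2.3), $\liminf d^3\,b'\Sigma b\ge1+s(d-s)^2/4$. The claim follows from (4.1). Taking $s$ close to $d/3$ gives the asymptotic form. ∎

**Proof of Theorem 5.2.**

(a) For pseudo-ranks, $L$ does not depend on the $\lambda_i$. Take $b=(1,-1,0,\dots,0)'$ and the nonconstant vector $c=L^+b$. Centred normal densities with different variances are linearly independent, and so are the $S_j$. Hence no $\psi_i$ vanishes identically, and $v_0=\min_iE\psi_i(\epsilon_{i1})^2>0$. Now

$$b'\Sigma b\ge\frac{v_0}{d^2\lambda_{\min}},\qquad b'Db=\frac{\sigma_1^2+\sigma_2^2}{\lambda_{\max}},$$

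and (4.1) applies.

(b) Let $F_1,F_2,F_3$ be the three distribution functions, and put $Y=(F_1(X_{31}),F_2(X_{31}))'$. Then $EY=(w_{13},w_{23})'$. Since $\sigma_1\ne\sigma_2$ and $t_N\to0$, the covariance matrix $\Gamma_N$ of $Y$ converges to a nonsingular matrix. All $w_{ij}$ equal $1/2+O(t_N)$, so

$$u_N=\Gamma_N^{-1}\big[(1-w_{12},\,w_{12})'-EY\big]=O(t_N).$$

For large $N$, the function $1+u_N'(Y-EY)$ is a probability density with respect to $F_3$. Call the resulting distribution $F_3^*$. The triple $(F_1,F_2,F_3^*)$ has $w_{12}=w_{23}=w_{31}$, and hence $p_1=p_2=p_3=1/2$.

The chi-square divergence of $F_3^*$ from $F_3$ is $u_N'\Gamma_Nu_N=O(t_N^2)$. For the complete samples it is $(1+O(t_N^2))^{n_3}-1\to0$. The rejection probabilities of any test under the two triples therefore differ by $o(1)$. ∎
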